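# Dimension-Free Gaussian Mixture Propagation for Stochastic MPC with Low-Rank Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixture propagation gives formal guarantees for Stochastic Nonlinear Model Predictive Control (SNMPC), but its certificates call for a number of components exponential in the state dimension. We remove this dependence for systems that are affine up to a nonlinearity with $r$ inputs and $p$ outputs, driven by Gaussian mixture noise with a common nondegenerate covariance. The nonlinearity, which also absorbs the noise means, need only be measurable and bounded on an operating region. An associated Kalman predictor must contract at a rate $\rho<1$. For fixed $r,p,\rho$ and region size, a deterministic recursion tracks the state law of the trajectories that remain in the region, for $N$ steps and to total variation error $\epsilon$, using $\exp(O(\sqrt{\log(N/\epsilon)}))$ components in any state dimension.

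For a linear part of norm at most $\rho$ and a bounded nonlinearity, we prove that this order is optimal. In the worst case over dimensions and causal output feedback, the least number of Gaussians satisfies
$$\log M^*(\epsilon)\sim\pi\sqrt{\frac{2(r+p)\log(1/\epsilon)}{3\log(1/\rho)}}.$$
If the nonlinearity is also memoryless and piecewise affine, an affine chance constraint can be evaluated in time $\mathrm{poly}(\text{input})\cdot\exp(O(\sqrt{\log(1/\epsilon)}))$. Under the counting exponential time hypothesis, no deterministic algorithm improves the order of this exponent, already for $r=2$ and $p=1$.

## I. INTRODUCTION

A controller that acts under uncertainty must predict probabilities as well as trajectories. Stochastic Model Predictive Control does this at every sampling instant, since each candidate policy has an expected cost and a set of violation probabilities [2]. For nonlinear dynamics or multi-modal noise these quantities rarely have a closed form. Small risk levels also require that they be computed accurately.

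Prattis, Laurenti and Dabiri [1] approach the problem with the quantization-based mixture propagation of [3]; see [4] for a counterpart in total variation. They obtain guarantees for Lipschitz dynamics, quadratic costs and affine constraints, and they identify the state dimension $n$ as the main obstacle. With $M$ components, their Wasserstein error is of order $M^{-1/n}$ and their bound on probabilities is its square root. Certifying a chance constraint to accuracy $\epsilon$ in this way takes on the order of $\epsilon^{-2n}$ components.

Other methods improve either the dependence on $n$ or the dependence on $\epsilon$. Sampling, including Rao–Blackwellized sampling for partly linear models [5], [6], is dimension-free. However, it uses on the order of $\epsilon^{-2}$ samples and its guarantees are statistical. Moment matching approximates a given light-tailed Gaussian location mixture with polylogarithmically many components, and sharp univariate rates are known [7], [8]. Its multivariate version has an exponent that grows with $n$. Abstraction methods for systems with a slope-restricted nonlinearity reduce the model order and then grid the reduced space [9].

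This paper shows that both dependencies can be improved together when the nonlinearity has low rank. Examples are large linear plants with a few saturated actuators, relays, friction contacts or disturbance modes. The state law of such a system is exactly a mixture of Gaussians with one covariance. Its mixing measure lies in a set whose widths decay geometrically, however irregular the nonlinearity is. The moments that matter are then indexed by integer partitions, which grow subexponentially [12]. The contributions are:

- a deterministic propagation scheme whose size is independent of $n$ and smaller than every power of $N/\epsilon$, for fixed rank, Kalman contraction rate and operating radius (Theorem 1);
- a safe reformulation of the finite-horizon SNMPC problem under the same assumptions, for arbitrary measurable constraints (Theorem 2);
- matching lower bounds for systems with a contractive linear part and a bounded nonlinearity. We find the exact constant in the exponent under causal output feedback (Theorem 3) and the same order for an explicit linear system with bimodal noise (Theorem 4). We also prove a conditional lower bound for all deterministic algorithms (Theorem 5).

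Several tools are borrowed. Conditional Gaussianity underlies [5], [6], and repeated reduction of a measure by moment matching is the recombination method of [10]. Partition counts govern the approximation of analytic functions of infinitely many variables in [11]. The proof of Theorem 4 adapts the shifted partial derivatives of Kayal [13].

## II. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the total variation norm of a signed measure. For densities, the last is the $L^1$ norm. The standard normal density and distribution function are $\phi$ and $\Phi$. For a measure $\nu$, the convolution $\nu*\mathcal N(0,\Sigma)$ is the Gaussian mixture with mixing measure $\nu$.

The Hermite polynomials $\mathrm{He}_\alpha$ are orthogonal in $L^2(\phi)$ with squared norms $\alpha!$, and $\phi(x-\xi)=\phi(x)\sum_\alpha\xi^\alpha\mathrm{He}_\alpha(x)/\alpha!$. By the Cauchy–Schwarz inequality, for any set $\Lambda$ of multi-indices,
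$$\Big\|\phi(\cdot-\xi)-\phi\sum_{\alpha\in\Lambda}\frac{\xi^\alpha}{\alpha!}\mathrm{He}_\alpha\Big\|_1^2\le\sum_{\alpha\notin\Lambda}\frac{\xi^{2\alpha}}{\alpha!}.\tag{1}$$

Constants $c$ and those implicit in $O(\cdot)$ may depend on the parameters $r,p,\rho,G$ introduced below. They do not depend on $n$, $N$, $R$ or $\epsilon$.

## III. PROBLEM FORMULATION

As in [1], consider
$$x_{k+1}=f(x_k,u_k)+\eta_k,\qquad u_k=\kappa(x_k,\theta_k),\tag{2}$$
where $x_0\in\mathbb R^n$ is the measured state and $\theta=(\theta_0,\dots,\theta_{N-1})$ parametrizes the policy. The noise is an i.i.d. finite Gaussian mixture with a common nondegenerate covariance. We use coordinates in which this covariance is $I$. Thus $\eta_k=\mu_\eta^{(s_k)}+\tilde\eta_k$, where the label $s_k$ equals $s$ with probability $w_\eta^{(s)}$ and $\tilde\eta_k\sim\mathcal N(0,I)$ is independent of it. Let $P_k$ be the law of $x_k$.

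**Problem 1 (SNMPC).** Given measurable costs $\ell_k$ and constraint functions $h_k$, which may depend on $\theta$, and risk levels $\gamma_k$, minimize $\mathcal J(\theta)=\sum_{k=1}^N\int\ell_k\,dP_k$ subject to $P_k(h_k\le0)\ge1-\gamma_k$ for $k=1,\dots,N$.

All matrices, functions and sets below may depend on $\theta$.

**Assumption 1 (Low rank).** There are $B_k\in\mathbb R^{n\times p}$, $C_k\in\mathbb R^{r\times n}$ of full row rank, and measurable $g_k$ such that
$$f(x,\kappa(x,\theta_k))+\mu_\eta^{(s)}=A_kx+\bar f_k+B_kg_k(C_kx,s).$$

Here $r,p\ge1$. Put $y_k=C_kx_k$ and $q=r+p$. Starting from $\Sigma_0=0$ and $K_0=0$, define
$$\begin{aligned}S_k&=C_k\Sigma_kC_k^T,& K_k&=A_k\Sigma_kC_k^TS_k^{-1}\quad(k\ge1),\\ F_k&=A_k-K_kC_k,&\Sigma_{k+1}&=F_k\Sigma_kF_k^T+I.\end{aligned}\tag{3}$$
This is the Riccati recursion of a Kalman predictor that observes $y_k$ exactly. It satisfies $F_k\Sigma_kC_k^T=0$, and $\Sigma_k\succeq I$ for $k\ge1$.

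**Assumption 2 (Kalman contraction).** For some $\rho\in(0,1)$, we have $\Sigma_k\preceq(1-\rho^2)^{-1}I$ for all $k\le N$.

Put $\lambda=\log(1/\rho)$ and $v_k(y,s)=K_ky+B_kg_k(y,s)$.

**Assumption 3 (Operating region).** There are $R\ge1$, Borel sets $Y_k\subset\mathbb R^r$ with $Y_0=\{y_0\}$, and points $\bar y_k\in\mathbb R^r$, $\bar v_k\in\operatorname{range}[K_k\ B_k]$ such that, for all $y\in Y_k$ and all $s$,
$$|v_k(y,s)-\bar v_k|\le R,\qquad |S_k^{-1/2}(y-\bar y_k)|\le R.$$
The second inequality is required only for $k\ge1$.

**Remark 1.** For every gain $K'$, the identity $F_k\Sigma_kC_k^T=0$ gives
$$F_k\Sigma_kF_k^T\preceq(A_k-K'C_k)\Sigma_k(A_k-K'C_k)^T.$$
Hence Assumption 2 holds if $\|A_k\|\le\rho$. It also holds, with some $\rho$ independent of $N$, for every time-invariant detectable pair $(A,C)$. Neither $A$ nor the closed loop has to be stable.

For the optimality results we use two classes, each containing systems of every dimension. Fix $G\ge1$.

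- The *bounded class* $\mathcal S(r,p,\rho,G)$ consists of the systems satisfying Assumption 1 with $\|A_k\|\le\rho$ and $|B_kg_k|\le G$.
- The *causal class* $\mathcal S^{\rm c}(r,p,\rho,G)$ also allows $g_k$ to depend on the earlier values $(y_j,s_j)_{j<k}$. It thus includes bounded dynamic output feedback.

## IV. DIMENSION-FREE UNCERTAINTY PROPAGATION

We approximate the law of the trajectories that have remained in the operating region,
$$P_k^\circ(E)=\mathbb P(x_k\in E,\ y_j\in Y_j\text{ for all }j<k).$$
If the $Y_j$ are safe sets, this is the quantity in a joint chance constraint. If leaving them is unlikely, it is close to $P_k$.

### A. Geometry of the mixing measure

**Proposition 1 (Exact propagation).** *Under Assumption 1, let $x_k\sim\mathcal N(\mu,\Sigma_k)$. Then $y_k\sim\mathcal N(C_k\mu,S_k)$. Given $(y_k,s_k)=(y,s)$, the state $x_{k+1}$ has law $\mathcal N(\Psi_k(\mu,y,s),\Sigma_{k+1})$, where*
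$$\Psi_k(\mu,y,s)=F_k\mu+\bar f_k+v_k(y,s).$$

*Proof.* Write $x_{k+1}=F_kx_k+\bar f_k+v_k(y_k,s_k)+\tilde\eta_k$. The jointly Gaussian vectors $F_kx_k$ and $y_k$ are independent, since $F_k\Sigma_kC_k^T=0$. ∎

Define nominal means by $\bar\mu_0=x_0$ and $\bar\mu_{k+1}=F_k\bar\mu_k+\bar f_k+\bar v_k$. The normalized coordinates of a mean $\mu$ at time $k\ge1$ are $\xi=\Sigma_k^{-1/2}(\mu-\bar\mu_k)$. At time $0$ we set $\xi=0$.

Let $\tilde F_k=\Sigma_{k+1}^{-1/2}F_k\Sigma_k^{1/2}$. Define subspaces by $V_{k,0}=V_{0,j}=\{0\}$ and
$$V_{k+1,j+1}=\tilde F_kV_{k,j}+\Sigma_{k+1}^{-1/2}\operatorname{range}[K_k\ B_k].\tag{4}$$
With $\bar R=R/(1-\rho)$, let $\mathcal K_0=\{x_0\}$ and, for $k\ge1$,
$$\mathcal K_k=\{\mu:\ \operatorname{dist}(\xi,V_{k,j})\le\bar R\rho^j\text{ for all }j\ge0\}.$$

**Proposition 2 (Invariance).** *Under Assumptions 1–3, $V_{k,j}\subset V_{k,j+1}$, and their dimensions differ by at most $q$. Moreover, $\Psi_k(\mu,y,s)\in\mathcal K_{k+1}$ whenever $\mu\in\mathcal K_k$ and $y\in Y_k$.*

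*Proof.* The first claim follows from (4) by induction on $k$. Indeed, $\dim V_{k+1,1}\le q$. Applying one linear map to two nested subspaces, or adding one subspace to both, does not increase their difference in dimension.

By (3) and Assumption 2,
$$\tilde F_k\tilde F_k^T=I-\Sigma_{k+1}^{-1}\preceq\rho^2I.$$
In normalized coordinates, $\Psi_k$ reads
$$\xi^+=\tilde F_k\xi+\Sigma_{k+1}^{-1/2}\big(v_k(y,s)-\bar v_k\big).\tag{5}$$
Therefore $|\xi^+|\le\rho\bar R+R=\bar R$. By (4),
$$\operatorname{dist}(\xi^+,V_{k+1,j+1})\le\rho\operatorname{dist}(\xi,V_{k,j})\le\bar R\rho^{j+1}.\qquad∎$$

### B. Compression by weighted moments

For an accuracy parameter $L\ge1$, set
$$j_0=1+\lceil\lambda^{-1}\log\bar R\rceil,\qquad m=\lceil e\bar R^2+2L\rceil,\qquad\sqrt J=\sqrt{L/\lambda}+1/\lambda,$$
and define $D$ by
$$\log D=\pi\sqrt{2qJ/3}+qj_0\log(m+1).\tag{6}$$

Choose an orthonormal basis adapted to the chain $(V_{k,j})_j$. For $\mu\in\mathcal K_k$, split $\xi$ into a *head* $\xi^{(0)}\in V_{k,j_0}$ and *tail blocks* $\xi^{(i)}\in V_{k,j_0+i}\ominus V_{k,j_0+i-1}$ for $i\ge1$. There is no other component, because $\operatorname{dist}(\xi,V_{k,j})\to0$. The head has at most $qj_0$ coordinates and each tail block has at most $q$. Their sizes satisfy
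$$|\xi^{(0)}|\le\bar R,\qquad|\xi^{(i)}|\le\bar R\rho^{j_0+i-1}\le\rho^i.\tag{7}$$

The *weight* $\mathrm{wt}(\alpha)$ of a tail monomial is the sum over $i$ of $i$ times its degree in block $i$. A monomial in $\xi$ is *retained* if its head degree is at most $m$ and its tail weight is at most $J$.

**Proposition 3 (Compression).** *At most $D$ monomials are retained. If two nonnegative measures $\nu,\nu'$ on $\mathcal K_k$, of mass at most one, have the same retained moments, then*
$$\|(\nu-\nu')*\mathcal N(0,\Sigma_k)\|_1\le6e^{-L}.$$
*For every such $\nu$, one can choose $\nu'$ with at most $D$ atoms.*

*Proof.* There are at most $(m+1)^{qj_0}$ head monomials. For any $\tau>0$, the number of retained tail monomials is at most
$$e^{\tau J}\prod_{i\ge1}(1-e^{-\tau i})^{-q}\le\exp\Big(\tau J+\frac{q\pi^2}{6\tau}\Big).$$
Minimizing over $\tau$ gives (6).

In normalized coordinates, $\mathcal N(\mu,\Sigma_k)$ is the product of a head factor, a tail factor and a factor independent of $\mu$. We apply (1) to the first two separately. The squared error for the head is at most
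$$\sum_{l>m}\bar R^{2l}/l!\le e^{-m+e\bar R^2}\le e^{-2L}.$$
For the tail, take $\tau=J^{-1/2}\le\lambda$. By (7), its squared error is at most
$$\begin{aligned}\sum_{\mathrm{wt}(\alpha)>J}\frac{\xi^{2\alpha}}{\alpha!}&\le e^{-(2\lambda-\tau)J}\exp\Big(\sum_{i\ge1}e^{(2\lambda-\tau)i}|\xi^{(i)}|^2\Big)\\&\le e^{-2\lambda J+\tau J+1/\tau}=e^{-2(\lambda J-\sqrt J)}\le e^{-2L}.\end{aligned}$$
The last step uses $\lambda J-\sqrt J=\sqrt{J\lambda L}\ge L$.

The product of the two truncations thus has error at most $2e^{-L}+e^{-2L}\le3e^{-L}$. It is linear in the retained monomials, so its integrals against $\nu$ and $\nu'$ coincide. This proves the error bound.

Finally, the moment vector of the normalized measure $\nu$ lies in the convex hull of the moment vectors of points of the compact set $\mathcal K_k$. One monomial is constant, so Carathéodory's theorem gives at most $D$ atoms. ∎

### C. The propagation scheme

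Set $\hat\nu_0=\delta_{x_0}$ and repeat two steps.

1. *Propagate.* Let $\tilde\nu_{k+1}$ be the image under $\Psi_k$ of the measure $\hat\nu_k(d\mu)\,\mathbf 1_{Y_k}(y)\,\mathcal N(dy;C_k\mu,S_k)\,w_\eta^{(s)}$.
2. *Compress.* Replace $\tilde\nu_{k+1}$ by a nonnegative measure $\hat\nu_{k+1}$ on $\mathcal K_{k+1}$ with the same retained moments and at most $D$ atoms.

Only $r$-dimensional integrals are needed. The output is
$$\hat P_k=\hat\nu_k*\mathcal N(0,\Sigma_k)=\sum_lw_k^{(l)}\,\mathcal N(\mu_k^{(l)},\Sigma_k),$$
with nonnegative weights whose sum is at most one.

**Theorem 1 (Dimension-free propagation).** *Let Assumptions 1–3 hold, let $\epsilon\in(0,1)$, and take $L=\log(6N/\epsilon)$. Then $\|P_k^\circ-\hat P_k\|_1\le\epsilon$ for all $k\le N$. Each $\hat P_k$ has at most $D$ components, where*
$$\log D=\pi\sqrt{\frac{2qL}{3\lambda}}+O\big(\log^2(R+L)\big).$$

*Proof.* By Proposition 2, each $\tilde\nu_{k+1}$ is supported on $\mathcal K_{k+1}$, so Proposition 3 applies at every step. Let $T_k$ be the transition kernel of (2) multiplied by $\mathbf 1_{Y_k}(C_kx)$. Then $P^\circ_{k+1}=P_k^\circ T_k$, and Proposition 1 gives $\hat P_kT_k=\tilde\nu_{k+1}*\mathcal N(0,\Sigma_{k+1})$. A sub-Markov kernel does not increase total variation. Hence
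$$\|P^\circ_{k+1}-\hat P_{k+1}\|_1\le\|P_k^\circ-\hat P_k\|_1+6e^{-L}.$$
Summing over $k$ proves the error bound, and (6) gives the size. ∎

The scheme also certifies its own operating region, since
$$\|P_k-\hat P_k\|_1\le2\epsilon+1-\sum_lw_k^{(l)}.$$
In the bounded class, a suitable region is available in advance.

**Corollary 1 (Bounded class).** *For systems in $\mathcal S(r,p,\rho,G)$, Assumption 3 holds with $R=O(\sqrt L)$ for sets $Y_k$ that are left before time $N$ with probability at most $\epsilon$. Consequently $\|P_k-\hat P_k\|_1\le2\epsilon$, with $\log D=\pi\sqrt{2qL/(3\lambda)}+O(\log^2L)$.*

*Proof.* Unrolling the dynamics writes $x_k$ as the sum of three terms. These are a deterministic vector $\bar x_k$, a centered Gaussian with covariance at most $(1-\rho^2)^{-1}I$, and a vector of norm at most $G/(1-\rho)$. For $k\ge1$ we also have $\|S_k^{-1/2}C_k\|\le1$, because $\Sigma_k\succeq I$, and $K_kS_kK_k^T\preceq A_k\Sigma_kA_k^T\preceq cI$.

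Take $\bar y_k=C_k\bar x_k$ and $\bar v_k=K_k\bar y_k$. For $k\ge1$ and $t\ge0$,
$$\begin{gathered}\mathbb P\big(|S_k^{-1/2}(y_k-\bar y_k)|>c(1+t)\big)\le e^{-t^2},\\|v_k(y,s)-\bar v_k|\le G+c\,|S_k^{-1/2}(y-\bar y_k)|,\end{gathered}\tag{8}$$
while $|v_0-\bar v_0|\le G$. Choose $t=\sqrt L$ and apply a union bound. ∎

## V. CERTIFIED SNMPC REFORMULATION

We replace Problem 1 by
$$\min_\theta\ \hat{\mathcal J}(\theta)=\sum_{k=1}^N\int\ell_k\,d\hat P_k\qquad\text{s.t.}\qquad\hat P_k(h_k\le0)\ge1-\gamma_k+\epsilon,\quad k=1,\dots,N.\tag{9}$$
The closed forms used in [1] remain available. For $\ell_k(x)=(x-x^*)^TQ(x-x^*)$ and $h_k(x)=a^Tx-b$ with $a\ne0$,
$$\int\ell_k\,d\hat P_k=\sum_lw_k^{(l)}\big[\ell_k(\mu_k^{(l)})+\operatorname{Tr}(Q\Sigma_k)\big],\qquad\hat P_k(h_k\le0)=\sum_lw_k^{(l)}\,\Phi\Big(\frac{b-a^T\mu_k^{(l)}}{\sqrt{a^T\Sigma_ka}}\Big).$$

**Theorem 2 (Safety and suboptimality).** *Let Assumptions 1–3 hold for all $\theta$.*

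*(i) Every feasible point of (9) is feasible for Problem 1.*

*(ii) Suppose also that, for all $\theta$ and $k$, the operating region is left with probability at most $\epsilon$ and $\int\ell_k^2\,d(P_k+\hat P_k)\le H^2$. Then every $\theta$ that satisfies the constraints of Problem 1 with margin $3\epsilon$ is feasible for (9). For each such $\theta$, any minimizer $\tilde\theta$ of (9) satisfies*
$$\mathcal J(\tilde\theta)\le\mathcal J(\theta)+2NH\sqrt{2\epsilon}.$$

*Proof.* For any Borel set $E$, we have $P_k(E)\ge P_k^\circ(E)\ge\hat P_k(E)-\epsilon$. This proves (i). Under the hypotheses of (ii), $\|P_k-\hat P_k\|_1\le2\epsilon$, which gives the feasibility claim. By Cauchy–Schwarz, $|\int\ell_k\,d(P_k-\hat P_k)|\le H\sqrt{2\epsilon}$. Apply this at $\tilde\theta$ and at $\theta$, and use $\hat{\mathcal J}(\tilde\theta)\le\hat{\mathcal J}(\theta)$. ∎

The square root is inexpensive: replacing $\epsilon$ by $\epsilon^2$ multiplies the leading term of $\log D$ by at most $\sqrt2$. Like the guarantees of [1], Theorem 2 concerns the problem solved at one sampling instant. Problem (9) remains nonconvex, and the selected atoms need not vary smoothly with $\theta$.

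## VI. IMPLEMENTATION & LOWER BOUNDS

### A. Running time

**Proposition 4 (Implementation).** *Fix $r,p,\rho$ and let Assumptions 1–3 hold with rational data, listed for each $k$. Suppose each $Y_k$ with $k\ge1$ is given as a finite union of rational simplices with disjoint interiors, on whose interiors $g_k(\cdot,s)$ is affine. Then mixtures with at most $D$ components and $\|P_k^\circ-\hat P_k\|_1\le2\epsilon$ can be computed deterministically in time polynomial in $D$ and the input length.*

*Proof.* Put $\delta=e^{-L}$, and note that $D\ge R^2+L$.

*Integration.* The step $k=0$ needs no integration. For $k\ge1$, fix an atom $\mu$, a label $s$ and a simplex $\Delta$. Parametrize $\Delta$ by the standard collapsed-coordinate polynomial map $t\in[0,1]^r\mapsto y(t)$. The integrand
$$\operatorname{Jac}(t)\,\mathcal N(y(t);C_k\mu,S_k)\,\mathcal N\big(\cdot\,;\Psi_k(\mu,y(t),s),\Sigma_{k+1}\big)$$
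extends to an entire function of $t$ with values in $L^1(\mathbb R^n)$.

On the polydisc $|t_i|\le3$, the imaginary parts of $S_k^{-1/2}y(t)$ and $v_k(y(t),s)$ are $O(R)$ by Assumption 3. Since $|\phi(a+ib)|=\phi(a)e^{|b|^2/2}$, the integrand has norm at most $\operatorname{vol}(S_k^{-1/2}\Delta)\,e^{O(R^2)}$ there. These volumes sum to $O(R^r)$. By Cauchy's estimates, tensor Gauss–Legendre rules with $O(R^2+L)$ nodes per axis have total error at most $\delta$. Their weights are positive and their nodes are interior. They therefore produce polynomially many atoms in $\mathcal K_{k+1}$.

*Arithmetic.* The matrix $\Sigma_k$ is the conditional covariance of $x_k$ given $y_1,\dots,y_{k-1}$ when $g\equiv0$. As a Schur complement, it has polynomial bit length. So do $K_k$, $F_k$ and the products $F_{k-1}\cdots F_{i+1}[K_i\ B_i]$, whose columns span the spaces $\Sigma_k^{1/2}V_{k,j}$. Gram–Schmidt in the inner product given by $\Sigma_k^{-1}$ yields the adapted bases exactly, up to scalar square roots.

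Round the coordinates and weights of the atoms toward zero, to polynomially many bits. This keeps the atoms in $\mathcal K_{k+1}$ and costs at most $\delta$, since $\|\phi(\cdot-\xi)-\phi(\cdot-\xi')\|_1\le|\xi-\xi'|$. Rescaling to mass at most one costs at most $2\delta$.

Compression now amounts to finding a basic feasible solution of a rational linear system of polynomial size. It costs $6\delta$, and rounding the new weights down costs another $\delta$. The total error over $N$ steps is at most $11N\delta\le2\epsilon$. ∎

### B. The exact growth of the number of components

Let $M^*(\epsilon)$ be the least $M$ such that every law $P_k$ of every system in $\mathcal S^{\rm c}(r,p,\rho,G)$ is within $\epsilon$, in $\|\cdot\|_1$, of a probability mixture of $M$ Gaussians. The dimension and the time $k$ are unrestricted. The Gaussians may have arbitrary, different covariances.

**Theorem 3 (Sharp law).** *For all $r,p\ge1$, $\rho\in(0,1)$ and $G\ge1$,*
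$$\lim_{\epsilon\to0}\frac{\log M^*(\epsilon)}{\sqrt{\log(1/\epsilon)}}=\pi\sqrt{\frac{2(r+p)}{3\log(1/\rho)}}.$$

*Proof of the upper bound.* Apply Proposition 1 conditionally on the past outputs and labels. By induction, $P_k$ is a mixture of Gaussians with covariance $\Sigma_k$, and the normalized mean $\xi$ evolves by (5). The proof of (8) applies unchanged in the causal class.

Thus $\xi$ is a sum over lags $j\ge0$. The term of lag $j$ lies in $V_{k,j+1}$ and has norm at most $\rho^j|v_{k-1-j}-\bar v_{k-1-j}|$. Obtain $\xi'$ by deleting the terms for which $|v_i-\bar v_i|>R$. Then $\xi'$ represents a point of $\mathcal K_k$. By (8), some $R=O(\sqrt{\log(1/\epsilon)})$ gives $\mathbb E|\xi-\xi'|\le\epsilon/2$, uniformly in $k$. Replacing $\xi$ by $\xi'$ therefore changes the mixture by at most $\epsilon/2$. Now apply Proposition 3 once, with $L=\log(12/\epsilon)$.

*Proof of the lower bound.* Fix $\zeta\in(0,1)$ and an integer $T\ge1$. Constants in this part may depend on both. Put
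$$J=\lfloor(1-\zeta)\lambda^{-1}\log(1/\epsilon)\rfloor,\qquad d=\lfloor T\sqrt J\rfloor,$$
$$\Lambda=\Big\{\alpha\in\{0,\dots,T\}^{d\times q}:\ \mathrm{wt}(\alpha)=\sum_{j,i}j\,\alpha_{ji}\le J\Big\}.$$
We construct $2^{|\Lambda|}$ well-separated state laws and show that small mixtures cannot approximate them all.

*Step 1: a delay line.* The state consists of $y\in\mathbb R^r$, $z_0\in\mathbb R^p$ and $z_1,\dots,z_d\in\mathbb R^q$, so $n=O(\sqrt J)$. It starts at zero. Apart from standard Gaussian noise in every coordinate, it evolves by
$$y^+=0,\qquad z_0^+=u,\qquad z_1^+=\rho\,(y,z_0),\qquad z_{j+1}^+=\rho z_j\quad(1\le j<d).$$
The linear part has norm $\rho$. Take $N=d+2$.

The policy uses the non-atomic variable $y_1$ as a random seed. It sets $u_0=0$ and draws $u_1,\dots,u_d$ independently and uniformly from $[-p^{-1/2},p^{-1/2}]^p$. The array $\omega$ with rows $\omega_j=(y_{N-j},u_{N-j-1})$, $1\le j\le d$, then has independent entries. Given a function $h$ with $|h|\le1$, the last input is $u_{N-1}=\pm e_1$, where the sign has conditional mean $h(\omega)$. This policy is causal.

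Add an independent $\mathcal N(0,I)$ vector to $x_N$ and call the resulting law $\tilde P_h$. Its delay-line coordinates are $X_{ji}=\rho^j\omega_{ji}+\sigma_{ji}Z_{ji}$, with $1\le\sigma_{ji}\le c$. The first coordinate $X_0$ of its $z_0$ block is the last sign plus $\sqrt2Z_0$. The $Z$'s are independent standard normals, independent of $\omega$ and the sign, because each noise variable reaches at most one coordinate at time $N$.

Define
$$\psi_\alpha(X)=X_0\prod_{j,i}\sigma_{ji}^{\alpha_{ji}}\,\mathrm{He}_{\alpha_{ji}}(X_{ji}/\sigma_{ji}).$$
Since $\mathbb E\,\mathrm{He}_a(t+Z)=t^a$,
$$\int\psi_\alpha\,d\tilde P_h=\rho^{\mathrm{wt}(\alpha)}\,\mathbb E[h(\omega)\,\omega^\alpha].\tag{10}$$

*Step 2: separation.* For each of the two laws of the entries of $\omega$, there are bounded functions dual to $1,t,\dots,t^T$. One can take polynomials multiplied by $\mathbf 1_{[-1,1]}$, since the corresponding Gram matrix is invertible. Their products $\chi_\alpha$ satisfy $|\chi_\alpha|\le c^d$ and $\mathbb E[\chi_\alpha(\omega)\omega^{\alpha'}]=\mathbf 1_{\alpha=\alpha'}$ for $\alpha,\alpha'\in\Lambda$.

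Consider the $2^{|\Lambda|}$ functions
$$h=\frac1{|\Lambda|c^d}\sum_{\alpha\in\Lambda}\pm\chi_\alpha.$$
By (10), for any two of them some $\psi_\alpha$ has integrals that differ by at least $\rho^Je^{-O(\sqrt J)}$.

We have $|\psi_\alpha(X)|\le(c+c|X|_\infty)^{Tqd+1}$. On the cube $[-J,J]^n$ this is $e^{O(\sqrt J\log J)}$. All coordinates are uniformly sub-Gaussian, so the complement of the cube contributes at most $e^{-cJ^2}$ to the integral. Hence, for small $\epsilon$,
$$\|\tilde P_h-\tilde P_{h'}\|_1\ge\rho^Je^{-O(\sqrt J\log J)}>20\epsilon.\tag{11}$$

*Step 3: covering the mixtures.* Let $M=M^*(\epsilon)$. Convolution does not increase total variation. Each $\tilde P_h$ is therefore within $\epsilon$ of a mixture of $M$ Gaussians with covariances $\succeq I$.

For small $\epsilon$, this mixture puts mass at most $2\epsilon$ outside the cube. Its components that put less than half of their mass inside the cube thus have total weight at most $4\epsilon$. Replacing them by $\mathcal N(0,I)$ costs at most $8\epsilon$. Every remaining component has coordinate means in $[-J,J]$ and coordinate standard deviations at most $2J$.

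On covariances $\succeq I$, a Gaussian is Lipschitz in its parameters for $\|\cdot\|_1$, with a constant polynomial in $n$. The resulting mixtures therefore have an $\epsilon$-net of size $(J/\epsilon)^{O(Mn^2)}=e^{O(MJ^2)}$. Each $\tilde P_h$ is within $10\epsilon$ of the net, so (11) forces
$$M\ge c\,|\Lambda|/J^2.\tag{12}$$

*Step 4: counting $\Lambda$.* Fix $\beta>\pi\sqrt{q/6}$ and let $\tau=\beta/\sqrt J$. Draw the $\alpha_{ji}$ independently from $\{0,\dots,T\}$, giving the value $a$ probability proportional to $e^{-\tau ja}$. Then
$$\mathbb E\,\mathrm{wt}(\alpha)\le q\sum_{j\ge1}\frac j{e^{\tau j}-1}\le\frac{q\pi^2}{6\beta^2}J,\qquad\operatorname{Var}\mathrm{wt}(\alpha)=O(J^{3/2}).$$
By Chebyshev's inequality, $\mathbb P(\alpha\notin\Lambda)\to0$. The entropy of $\alpha$ is therefore at most
$$\log2+\log|\Lambda|+\mathbb P(\alpha\notin\Lambda)\,qd\log(T+1)=\log|\Lambda|+o(\sqrt J).$$

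Let $\mathsf H_T(t)$ be the entropy of the law proportional to $e^{-ta}$ on $\{0,\dots,T\}$. The entropy of $\alpha$ equals $q\sum_{j\le d}\mathsf H_T(\tau j)$, so
$$\liminf_{J\to\infty}\frac{\log|\Lambda|}{\sqrt J}\ge\frac q\beta\int_0^{\beta T}\mathsf H_T(t)\,dt.$$
By Fatou's lemma, the limit inferior of the integral as $T\to\infty$ is at least
$$\int_0^\infty\Big[\frac t{e^t-1}-\log(1-e^{-t})\Big]dt=\frac{\pi^2}3.$$
Combine this with (12), and let $T\to\infty$, $\beta\downarrow\pi\sqrt{q/6}$ and $\zeta\downarrow0$. The resulting constant is $\pi\sqrt{2q/(3\lambda)}$. ∎

In particular, the dependence on $r$, $p$ and $\rho$ cannot be removed in this class.

### C. An explicit linear system with bimodal noise

The lower bound above uses feedback with memory. The same order is already necessary without any feedback.

**Theorem 4 (Explicit lower bound).** *Let $x_{k+1}=Ax_k+\eta_k$ and $x_0=0$, where $Ae_j=\rho e_{j+1}$ for $j<n$, $Ae_n=0$, and $\eta_k\sim\frac12\mathcal N(e_1,I)+\frac12\mathcal N(-e_1,I)$. Let $\epsilon$ be sufficiently small in terms of $\rho$, and let $n,k\ge\sqrt{\log(1/\epsilon)/\lambda}$. If a real linear combination of $M$ Gaussians with arbitrary covariances is within $\epsilon$ of $P_k$ in $\|\cdot\|_1$, then*
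$$\log M\ge\tfrac1{10}\sqrt{\log(1/\epsilon)/\lambda}.$$

*Proof.* Let $t=\lfloor0.249\sqrt{\log(1/\epsilon)/\lambda}\rfloor$ and project onto the first $4t$ coordinates. These are independent. After rescaling, coordinate $j$ has density $p_{b_j}$, where
$$p_b(x)=\tfrac12\phi(x-b)+\tfrac12\phi(x+b),\qquad c\rho^{4t}\le b_j\le1.$$
We construct a matrix, linear in the measure, that is the identity for this product and has low rank for every Gaussian.

*One coordinate.* Let $\mathcal D_0\psi=\psi$, $\mathcal D_1\psi=x\psi$ and $\mathcal D_2\psi=\psi'$. We claim that for $b\in(0,1]$ there are Schwartz functions $\psi_{b,0},\psi_{b,1},\psi_{b,2}$ with
$$\int(\mathcal D_a\psi_{b,a'})\,p_b=\mathbf 1_{a=a'},\qquad\sup|\mathcal D_a\psi_{b,a'}|\le\begin{cases}c,&a'=0,\\ cb^{-4},&a'\neq0.\end{cases}\tag{13}$$

Take $\psi_{b,0}$ proportional to $e^{-x^2/2}$. Take the other two in the span of $xe^{-x^2/2}$ and $x^3e^{-x^2/2}$. By parity, it remains to invert the $2\times2$ matrix of the functionals $\int x\psi\,p_b$ and $\int\psi'p_b$ on this span. Its entries are bounded.

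Integration by parts gives $\int\psi'p_b=\int\psi\,(x-b\tanh bx)\,p_b$. Let $\varpi$ be the measure $x^2e^{-x^2/2}p_b(x)\,dx$. The determinant then equals
$$-b\,\varpi(\mathbb R)^2\operatorname{Cov}\Big(x^2,\frac{\tanh bx}x\Big),$$
with the covariance taken under the normalized $\varpi$. It is positive, since $\tanh(bx)/x$ strictly decreases in $x^2$. Also $\tanh(bx)/x=b-b^3x^2/3+O(b^5x^4)$, so the determinant divided by $b^4$ has a positive limit as $b\to0$. By continuity, the determinant is at least $cb^4$ on $(0,1]$. This proves (13).

*The matrix.* Let $\mathcal A$ be the set of $a\in\{0,1,2\}^{4t}$ with exactly $t$ nonzero entries. For a signed measure $Q$, define
$$\mathcal M(Q)_{a,a'}=\int\prod_{j=1}^{4t}(\mathcal D_{a_j}\psi_{b_j,a_j'})(x_j)\,Q(dx),\qquad a,a'\in\mathcal A.$$
For the true law, this is the identity of size $2^t\binom{4t}t$. By (13), each integrand is bounded by $e^{16\lambda t^2+O(t)}$. Since $16\cdot0.249^2<1$, any $Q$ within $\epsilon$ of the true law satisfies
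$$\|\mathcal M(Q)-I\|\le\epsilon\,e^{16\lambda t^2+O(t)}<1.$$
Hence $\mathcal M(Q)$ is invertible.

For a nondegenerate Gaussian, integrate by parts to move the operators onto its density. The result is that density times a polynomial of degree at most $t$, which depends on $a$ but not on $a'$. Such polynomials in $4t$ variables form a space of dimension $\binom{5t}t$, and this bounds the rank of the matrix. The bound extends to degenerate Gaussians by weak limits. Subadditivity of rank gives
$$M\ge2^t\binom{4t}t\Big/\binom{5t}t\ge(3/2)^t.$$
The result follows because $0.249\log(3/2)>1/10$. ∎

### D. A lower bound for all deterministic algorithms

An algorithm could try to avoid these bounds by not using mixtures. To rule this out, consider the following *evaluation problem*. Its input is a system in $\mathcal S(r,p,\rho,G)$ with rational data, where each $g_k(\cdot,s)$ is affine on the cells of a given rational polyhedral partition. The input also includes a rational half-space $E$ and a tolerance $\epsilon\in(0,1/2)$. The task is to compute $P_N(E)$ to within $\epsilon$.

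The counting exponential time hypothesis (#ETH) states that, for some $c>0$, no deterministic algorithm counts the satisfying assignments of $d$-variable 3-CNF formulas in time $O(2^{cd})$. Curticapean [14, Thm. 1.1] proved the following consequence. For some constant $C$, the perfect matchings of simple graphs with $d$ vertices and at most $Cd$ edges cannot be counted in time $2^{o(d)}$.

**Theorem 5 (Complexity of a chance constraint).** *For fixed $r,p,\rho,G$, the evaluation problem can be solved deterministically in time*
$$\mathrm{poly}(\text{input length})\cdot\exp\big(O(\sqrt{\log(1/\epsilon)})\big).$$
*Under #ETH, the $O$ cannot be replaced by $o$ for $(r,p,\rho,G)=(2,1,\frac12,1)$.*

*Proof.* For the upper bound, enclose the ellipsoids from (8) in rational parallelepipeds of comparable size. Intersect these with the cells and triangulate. Then apply Proposition 4 and the closed form in Section V.

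For the lower bound, take a simple graph on $\{1,\dots,d\}$ with $d$ even and edge set $\mathcal E$, where $|\mathcal E|\le Cd$. The state consists of a scalar $x^0$ and a vector $z$ with one coordinate for each vertex and each edge. It starts at zero. With $\operatorname{sign}0=1$ and standard Gaussian noise, it evolves by
$$x^0_{k+1}=\operatorname{sign}(x_k^0u_k)+\eta_k^0,\qquad z_{k+1}=\tfrac12z_k+\eta_k',\qquad u_k=\theta_k^Tz_k.$$
With the gains chosen below, this system belongs to $\mathcal S(2,1,\frac12,1)$. Let $N=d+1$ and $\beta=2\Phi(1)-1$. Conditioning on the path of $z$ gives
$$2\,\mathbb P(x_N^0\ge0)-1=\beta^{d+1}\,\mathbb E\prod_{t=1}^d\operatorname{sign}u_t.\tag{14}$$

Let $\tau=2^{-c_1d}$, where $c_1$ is a large integer depending on $C$. Let $\sigma_s^2\in[1,4/3]$ be the variance of a coordinate of $z_s$. The gain $\theta_t$ has entry $1$ on the coordinate of vertex $t$. On the coordinate of an edge $\{s,t\}$ with $s<t$, the gain $\theta_s$ has entry $\tau$ and $\theta_t$ has entry $\tau2^{t-s}/\sigma_s^2$. All other entries vanish, and $\theta_0=\theta_1$.

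For $s\ne t$, the covariance of $u_s$ and $u_t$ is then $\tau^2$ if $\{s,t\}\in\mathcal E$, and zero otherwise. Consequently $(u_t)_{t=1}^d$ has the same law as $(a_tZ_t+\tau W_t)_{t=1}^d$, where
$$W_t=\sum_{e\ni t}Z_e,\qquad a_t^2=\operatorname{Var}u_t-\tau^2\deg t\in[\tfrac12,2d],$$
and all $Z_t,Z_e$ are independent standard normals.

Write $2\Phi(x)-1=\sqrt{2/\pi}\,x\,(1-\vartheta(x))$, where $0\le\vartheta(x)\le\min(1,x^2/6)$. Integrating out the $Z_t$ gives
$$\mathbb E\prod_t\operatorname{sign}u_t=c_*\,\mathbb E\prod_tW_t\big(1-\vartheta(\tau W_t/a_t)\big),\qquad c_*=\prod_t\frac{\sqrt{2/\pi}\,\tau}{a_t}.$$
By Isserlis' formula, $\mathbb E\prod_tW_t$ is the number of perfect matchings.

It remains to bound the effect of the factors $1-\vartheta$. Put $U=\sum_t|W_t|$, so that $U^2\le4|\mathcal E|\sum_eZ_e^2$. By the AM–GM inequality and the moments of the $\chi^2$ distribution, these factors change the expectation by at most
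$$\tau^2\,\mathbb E\Big[U^2\prod_t|W_t|\Big]\le\tau^2d^{-d}\,\mathbb EU^{d+2}\le\tau^2d^{-d}\big(4|\mathcal E|(|\mathcal E|+d)\big)^{d/2+1}=\tau^22^{O(d)}.$$
This is at most $1/4$ for large $c_1$.

By (14), an evaluation with tolerance at most $\beta^{d+1}c_*/20$ therefore determines the number of perfect matchings by rounding. Such a tolerance can be chosen with $\log(1/\epsilon)=O(d^2)$, and the instance has length polynomial in $d$. An algorithm with exponent $o(\sqrt{\log(1/\epsilon)})$ would thus count perfect matchings in time $2^{o(d)}$, contradicting #ETH. ∎

## VII. CONCLUSION AND FUTURE WORK

For systems with a low-rank nonlinearity, the size of a certified Gaussian mixture prediction is controlled by the rank, the Kalman contraction rate and the operating radius, independently of the state dimension. In the bounded class, the worst-case size is $\exp(\Theta(\sqrt{\log(1/\epsilon)}))$, and under causal output feedback the constant in the exponent is known exactly. For piecewise affine data, the same order describes the worst-case time needed to evaluate an affine chance constraint, assuming #ETH.

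These results are theoretical. The second term in (6) can dominate at moderate accuracy or small noise, so practical use will probably require an adaptive choice of moments. The exact constant for memoryless feedback remains open, since Theorems 3 and 4 only bracket it. A further step is to combine the scheme with a receding-horizon mechanism such as reconditioning [15] to obtain closed-loop guarantees.
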